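# The Number of Decision Functions of a Fixed Bayesian Network Classifier with Many-Valued Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the decision functions of two-class Bayesian network-augmented naive Bayes classifiers when the predictor sub-graph is fixed, all $n$ predictors take $m$ values, and $m\to\infty$. We assume that no predictor has all the others as parents. Let $M=m^n$ and let $d$ be one plus the number of free parameters per class. For graphs without V-structures, Varando, Bielza and Larrañaga placed the count between $2^d$ and a general-position bound of size $(eM/d)^de^{o(d)}$. We prove that, with or without V-structures, the count is $(\gamma M/d)^de^{o(d)}$ for an explicit constant $\gamma<e$. If $t$ predictors have the largest number of parents, then $\gamma=\inf_{\theta>0}(e^{\theta}-e^{(1-t)\theta})/\theta$, except for one class of graphs with $t=2$, where $\gamma=2/(e\ln 2)$.

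**Keywords:** Bayesian network classifiers, expressive power, polynomial threshold function, hyperplane arrangement, asymptotic enumeration

## 1. Introduction

A basic measure of what a family of classifiers can express is the number of decision functions it contains. For naive Bayes with $n$ binary predictors these are linear threshold functions (Minsky, 1961; Peot, 1996), so their number is at most that of the linear dichotomies of points in general position (Cover, 1965). Zuev (1989) proved that this bound has asymptotically the right logarithm. Kahn et al. (1995) proved that it is right up to a factor $e^{O(n)}$, and Xie (2026) that its ratio to the true count tends to one (see also Irmatov, 2020). The logarithmic statement was extended to Boolean polynomial threshold functions by Baldi and Vershynin (2019) for fixed degree, and by Anthony (2026) for every degree.

Varando et al. (2015) treated Bayesian network-augmented naive Bayes (BAN) classifiers with categorical predictors. Suppose that every predictor takes $m$ values, and put

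$$M=m^n,\qquad d=1+(m-1)\sum_{i=1}^n m^{|\mathbf{pa}(i)|}.$$

For a predictor sub-graph $\mathcal G$ without V-structures, their Corollary 18 bounds the number $N_m(\mathcal G)$ of decision functions by

$$2^d\le N_m(\mathcal G)\le C(M,d)=2\sum_{j=0}^{d-1}\binom{M-1}{j}.\tag{1}$$

They noted that their polynomial spaces are not in general position, and asked for the true count and for the gain in expressivity between structures. The upper bound was later extended to Markov networks (Varando et al., 2018). For naive Bayes with two predictors the count is a poly-Bernoulli number, whose asymptotics are known (Brewbaker, 2008; Khera et al., 2021). We know of no determination of its growth constant, as $m\to\infty$, for three or more predictors.

In this paper we find $N_m(\mathcal G)$ up to a factor $e^{o(d)}$ for fixed $\mathcal G$ and $m\to\infty$. If no predictor has all the others as parents, then

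$$N_m(\mathcal G)=\left(\gamma(\mathcal G)\,\frac Md\right)^{d}e^{o(d)},$$

with the constant $\gamma(\mathcal G)\in[1,e)$ of Definition 1. V-structures are allowed. Thus the lower bound in (1) can be raised by a factor $m^{\Theta(d)}$, and the upper bound is too large by a factor $(e/\gamma(\mathcal G))^{d+o(d)}$. This contrasts with binary naive Bayes, where the upper bound is asymptotically exact as $n\to\infty$.

Section 2 fixes the notation. In Section 3 we count the interpolation sets, or bases, of the polynomial space given by the largest probability tables. In Section 4 we pass from bases to decision functions, prove the main theorem and compare structures. Section 5 gives our conclusions.

## 2. Preliminaries

Let $\mathcal G$ be a directed acyclic graph on $X_1,\dots,X_n$, numbered so that parents precede children, and let $\mathbf{pa}(i)$ be the set of indices of the parents of $X_i$. Each predictor takes values in $[m]=\{1,\dots,m\}$, and $\Omega=[m]^n$. A BAN classifier with predictor sub-graph $\mathcal G$ is a strictly positive distribution

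$$P(\mathbf x,c)=P(c)\prod_{i=1}^nP(x_i\mid c,\mathbf x_{\mathbf{pa}(i)}),\qquad c\in\{-1,+1\}.$$

Its decision function is $+1$ where $P(\mathbf x,+1)>P(\mathbf x,-1)$, and $-1$ elsewhere. A small change of the prior removes all ties without changing this function. Unless stated otherwise, asymptotic notation refers to $m\to\infty$ with $\mathcal G$ fixed.

**Definition 1** *The family of node $i$ is $F_i=\mathbf{pa}(i)\cup\{i\}$. A family is maximal if no other family contains it. Let $k=\max_i|F_i|$. Node $i$ and its family are called top if $|F_i|=k$, and $t$ is the number of top nodes. The graph is exceptional if $t=2$ and the two top families are the only maximal ones. We set*

$$\gamma_t=\inf_{\theta>0}\frac{e^\theta(1-e^{-t\theta})}{\theta},\qquad
\gamma(\mathcal G)=\begin{cases}2/(e\ln2)&\text{if }\mathcal G\text{ is exceptional},\\ \gamma_t&\text{otherwise.}\end{cases}$$

We have $\gamma_1=1$ and $\gamma_2=2$, and the choice $\theta=1$ shows that $\gamma_t<e$. Numerically, $\gamma_3=2.524\ldots$, $\gamma_4=2.658\ldots$, $\gamma_5=2.698\ldots$ and $2/(e\ln 2)=1.061\ldots$.

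**Example 1** *Naive Bayes has $k=1$ and $t=n$, and it is exceptional only for $n=2$. A tree augmented naive Bayes (TAN) classifier has $k=2$ and $t=n-1$, and it is exceptional only for $n=3$.*

The families are distinct, since $i$ is the largest element of $F_i$. We assume $k<n$ throughout, except in Lemma 13 and Remark 17.

An *$i$-cell* is a subset of $\Omega$ obtained by fixing $\mathbf x_{F_i}$. It is a *top cell* if $i$ is a top node. There are $K=tm^k$ top cells, each with $\Delta=m^{n-k}$ points. We put

$$R=M/K=\Delta/t,$$

so that $R\to\infty$.

The indicators of the cells are the products of Lagrange basis polynomials used by Varando et al. (2015). Let $\mathcal P$ be their span. Let $\mathcal W\subseteq\mathcal P$ be the span of the indicators of the top cells, and let $r=\dim\mathcal W$. For a top node $i$, the products $\prod_{s\in F_i}g_s(x_s)$ in which every $g_s$ has sum zero span a space of dimension $(m-1)^k$. These $t$ spaces are mutually orthogonal, so $t(m-1)^k\le r\le K$. It follows that

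$$r,\ \dim\mathcal P\ \text{and}\ d\ \text{ are all }\ K+O(K/m).\tag{2}$$

We write $A\approx B$ if $\ln(A/B)=o(K)$. In particular, $M^{O(K/m)}\approx1$.

Let $\mathcal V$ be a linear space of functions on $\Omega$. We write $sgn(\mathcal V)$ for the set of sign patterns of its nowhere vanishing members. Each point of $\Omega$ defines an evaluation functional on $\mathcal V$. A set of points is *$\mathcal V$-independent* if its functionals are linearly independent. It is a *$\mathcal V$-flat* if their span contains the functional of no other point.

By an *independent set* we mean a $\mathcal W$-independent set. Such a set is also $\mathcal P$-independent. A *basis* is an independent set of size $r$. We denote by $I_j$ the number of independent sets of size $j$, and by $b=I_r$ the number of bases.

We use two classical results. The first follows from Zaslavsky's formula for the number of regions of an arrangement and the broken circuit theorem (Zaslavsky, 1975; Stanley, 2007). Its lower bound was the starting point of Zuev (1989).

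**Theorem 2** *If $\mathcal V$ contains the constants, then $|sgn(\mathcal V)|$ is at least the number of $\mathcal V$-flats and at most the number of $\mathcal V$-independent sets.*

The second is a special case of the inequality for disjoint occurrence of increasing events.

**Theorem 3 (van den Berg and Kesten, 1985)** *Let $A_1,\dots,A_r\subseteq\Omega$, and let $Z$ contain each point of $\Omega$ independently with probability $p$. The probability that $Z$ contains distinct points $\mathbf z_1\in A_1,\dots,\mathbf z_r\in A_r$ is at most $\prod_jP(Z\cap A_j\ne\emptyset)$.*

## 3. Bases for Bayesian Network Classifiers

We prove that $b\approx(\gamma_tR)^K$. The upper bound holds because the points of a basis can be matched to cells that contain them. For the lower bound we find many bipartite graphs with a perfect matching and reproduce their local structure inside $\Omega$. We then show that the resulting sets of points have almost full rank.

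### 3.1 Upper Bound

The first lemma is an analogue of Claim 3.1 of Linial and Peled (2019), who studied the number of bases of a simplicial boundary matrix.

**Lemma 4** *For $0\le s\le r$ we have $I_{r-s}\le\binom rsR^{-s}b$.*

**Proof** Choose an orthonormal basis of $\mathcal W$ for the counting measure, and let $\phi(\mathbf x)\in\mathbb R^r$ be its vector of values at $\mathbf x$. Permuting the values of the predictors preserves $\mathcal W$ and acts transitively on $\Omega$. Hence $\|\phi(\mathbf x)\|^2=r/M$ for every $\mathbf x$.

If $\Pi$ is the orthogonal projection onto a $j$-dimensional subspace of $\mathbb R^r$, then $\sum_{\mathbf x}\|\Pi\phi(\mathbf x)\|^2=j$. So the subspace contains $\phi(\mathbf x)$ for at most $jM/r$ points. Every independent $j$-set can therefore be extended by at least $(r-j)M/r\ge(r-j)R$ points. Thus $(j+1)I_{j+1}\ge(r-j)RI_j$, and we multiply these inequalities. ■

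**Lemma 5** *We have $b\le(\gamma_tR)^Ke^{o(K)}$.*

**Proof** Choose top cells $A_1,\dots,A_r$ whose indicators span $\mathcal W$. The incidence matrix between a basis and these cells is nonsingular. A nonzero term of its determinant gives distinct points of the basis in $A_1,\dots,A_r$. Fix $\theta>0$ and apply Theorem 3 with $p=\theta/R$. We get

$$b\,p^r(1-p)^{M-r}\le\left(1-(1-p)^\Delta\right)^r.$$

Since $p\to0$, $pM=\theta K$ and $p\Delta=t\theta$, Equation (2) gives

$$b\le\left(R\,\frac{e^\theta(1-e^{-t\theta})}{\theta}\right)^Ke^{o(K)}.$$

This holds for every fixed $\theta$, which proves the lemma. ■

### 3.2 Templates with a Perfect Matching

In Sections 3.2 and 3.3 we assume $t\ge3$ and put $\beta=\gamma_t/e$.

A *template of order $u$* is a map $[u]\times[t]\to[u]$. We view it as a bipartite multigraph with $u$ *indices* on one side and $u$ *cells* on the other. Each index has $t$ numbered edges. Let $p_u$ be the fraction of the templates of order $u$ that have a perfect matching.

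**Lemma 6** *The series $\sum_up_u\beta^{-u}$ diverges. In particular, $p_u\ge\beta^u/u^2$ for infinitely many $u$.*

**Proof** Take $v$ cells and an infinite sequence of indices, each joined to $t$ independent uniform cells. An index is *inside* a set $U$ of cells if all its edges end in $U$. A nonempty set $U$ is *filled at time $\tau$* if its cells can be matched to distinct indices that are inside $U$ and among the first $\tau$. Let $\tau$ be the first time at which some set is filled.

Consider a minimal nonempty set $A$ of indices with at most $|A|$ neighbours. It has exactly $|A|$ neighbours, and by Hall's theorem it is perfectly matched to them. Hence every nonempty set $A$ among the first $\tau-1$ indices has more than $|A|$ neighbours. In particular, $\tau\le v$.

Let $U$ be a maximal filled set at time $\tau$, and let $u=|U|$. At most $u-1$ of the first $\tau-1$ indices are inside $U$. So exactly $u$ of the first $\tau$ are inside $U$, and they are perfectly matched to it. None of the first $\tau$ indices has exactly one edge leaving $U$, since otherwise $U$ could be enlarged.

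Now fix a set $U$ of size $u$, and consider the subsequence of indices with at most one edge leaving $U$. Each of these is inside $U$, independently, with probability

$$\theta=\frac{u}{u+t(v-u)}.$$

If $U$ is the set found above, the first $u$ members of the subsequence are inside $U$ and are perfectly matched to it. This event has probability $\theta^up_u$.

The binomial theorem gives $\binom vu(1-e^{-t\theta})^ue^{-t\theta(v-u)}\le1$. Since $t\theta(v-u)=u(1-\theta)$, we obtain

$$P(|U|=u)\le\binom vu\theta^up_u\le\left(\frac{\theta e^{1-\theta}}{1-e^{-t\theta}}\right)^up_u\le\beta^{-u}p_u.$$

Because $\tau\le v$, we also have $P(|U|=u)\le\binom vu^2(u/v)^{tu}$. As $t\ge3$, this tends to zero when $u$ is fixed and $v\to\infty$. Therefore every tail of the series is at least one. ■

For $t\ge3$, the minimizing $\theta$ in Definition 1 gives a solution $z=t\theta$ of $z(e^z-1)=t(e^z-1-z)$. The same equation determines the threshold of random $t$-XORSAT (Pittel and Sorkin, 2016), although we do not use that result.

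We describe the local structure of a template by coloured edges, an idea used by Bordenave and Caputo (2015) to count graphs with given neighbourhoods. For a node $v$ of a bipartite multigraph, let $\chi_0(v)$ be its side. Let $\chi_{j+1}(v)$ consist of $\chi_j(v)$ and the multiset of the values of $\chi_j$ at the other ends of its edges. For a fixed depth $h$ we define the following.

- The *colour* of an edge is the pair of values of $\chi_h$ at its ends.
- The *label* of an index is the ordered $t$-tuple of the colours of its edges.
- The *content* of a cell is the vector $\nu=(\nu_c)$ that counts its edges of each colour $c$.

Let $\pi$ and $\sigma$ be the empirical distributions of the labels and the contents of a template, and let $H$ denote entropy in nats. For any distribution $\sigma$ of contents we put

$$\lambda_c=\sum_\nu\sigma(\nu)\nu_c,\qquad J(\sigma)=\sum_\nu\sigma(\nu)\ln\frac{\sigma(\nu)}{\prod_ce^{-\lambda_c}\lambda_c^{\nu_c}/\nu_c!}\ \ge0.$$

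On a fixed finite set of contents, $J$ is continuous.

Suppose that $\lambda_cu$ balls of each colour $c$ are thrown independently and uniformly into $u$ cells, and that the numbers $u\sigma(\nu)$ are integers. By Stirling's formula, the probability that the contents have empirical distribution $\sigma$ is

$$\frac{u!}{\prod_\nu(u\sigma(\nu))!}\cdot\frac{\prod_c(\lambda_cu)!\,u^{-\lambda_cu}}{\prod_\nu\prod_c(\nu_c!)^{u\sigma(\nu)}}=e^{-uJ(\sigma)+O(\ln u)}.\tag{3}$$

The error term is uniform over the distributions on a fixed finite set of contents.

A *fractional matching* is an assignment of nonnegative weights to the edges with sum at most one at every node.

**Lemma 7** *For every $\varepsilon>0$ there are integers $L\ge2t$, $h$ and $u$, and a template of order $u$ with all degrees between $1$ and $L$, such that*

1. *$H(\pi)-J(\sigma)\ge\ln\beta-2\varepsilon$;*
2. *the template has a fractional matching of total weight at least $(1-\varepsilon)u$ in which the weight of an edge depends only on its colour.*

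**Proof** We first bound the degrees. Choose $\delta>0$ such that $\sum_{j\le\delta u}\binom{tu}j2^j\le e^{\varepsilon u}$ for all $u$. Call a cell *heavy* if its degree exceeds $L$. There are at most $tu/L$ heavy cells. So the fraction of templates with more than $\delta u$ edges at heavy cells is at most $2^u2^{tu}(t/L)^{\delta u}$. We take $L\ge2t$ so large that this is at most $(\beta/2)^u$.

Consider any other template that has a perfect matching. Fix the matching and detach the $j\le\delta u$ edges at heavy cells that are not in it. Reattach them one at a time to cells of current degree less than $L$. There are always at least $u/2$ such cells. We obtain at least $(u/2)^j$ templates with a perfect matching and degrees at most $L$. For a given $j$, each of them arises from at most $\binom{tu}ju^j$ original templates. By Lemma 6, for infinitely many $u$, the fraction of templates with a perfect matching and degrees at most $L$ is therefore at least $\beta^ue^{-\varepsilon u}/(2u^2)$.

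Take $h\ge2\varepsilon^{-2}\ln t$. These templates use a finite set of colours that does not depend on $u$, so they have $u^{O(1)}$ pairs $(\pi,\sigma)$. At most $e^{uH(\pi)}$ sequences of labels have empirical distribution $\pi$. By a union bound over these sequences and (3), the fraction of all templates that have a given pair is at most $e^{u(H(\pi)-J(\sigma))+O(\ln u)}$. For a suitable large $u$, one of our templates thus satisfies point 1.

For point 2 we use alternating scaling, as in Linial et al. (2000). Give every edge weight $1/t$. At step $j=1,\dots,h$, divide each weight by the sum $s_v$ of the weights at its cell $v$ if $j$ is odd, or at its index $v$ if $j$ is even. The total weight is always $u$. By induction, the sums used at step $j$ depend only on $\chi_j(v)$, and the new weights depend only on the values of $\chi_j$ at the two ends.

The sum of the logarithms of the weights on a fixed perfect matching starts at $-u\ln t$ and never exceeds zero. Each step increases it by

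$$-\sum_v\ln s_v=\sum_v(s_v-1-\ln s_v)\ge\frac12\sum_v(1-s_v)_+^2.$$

At some step, therefore, $\sum_v(1-s_v)_+\le u\sqrt{2\ln t/h}\le\varepsilon u$. At that step we divide by $\max(1,s_v)$ instead and stop. The result is a fractional matching of weight $\sum_v\min(1,s_v)\ge(1-\varepsilon)u$. ■

### 3.3 Copying a Template into the Network

A *sample* is a sequence $\mathcal T=(\mathbf x^1,\dots,\mathbf x^K)\in\Omega^K$. It defines a bipartite graph $\Gamma(\mathcal T)$, in which the index $a\in[K]$ is joined to the $t$ top cells containing $\mathbf x^a$. These cells cannot be chosen independently when the families overlap. We get around this by generating the coordinates in the order of the network.

**Lemma 8** *For every $\varepsilon>0$ there is $L\geq 2t$ such that, for large $m$, at least $(M\beta e^{-3\varepsilon})^K$ samples have the following property. The graph $\Gamma(\mathcal T)$ has a matching of size at least $(1-2\varepsilon)K$ that uses only cells of degree at most $L$.*

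**Proof** Fix the template of Lemma 7, and consider only the colours that occur in it. Replace $\pi$ by its average over all permutations of the $t$ coordinates. This does not decrease $H(\pi)$, and each coordinate now has colour $c$ with probability $\lambda_c/t>0$. We identify the coordinates with the top nodes.

Choose integer frequencies $K\pi+O(1)$ on the support of $\pi$, with sum $K$. There are $e^{KH(\pi)-o(K)}$ *labellings* $\omega=(\omega_1,\dots,\omega_K)$ with these frequencies. We fix one, and assign the colour $\omega_{a,i}$ to the edge from $a$ to its $i$-cell. All estimates below are uniform in $\omega$.

*The random sample.* We generate the values $x_i^1,\dots,x_i^K$ for $i=1,\dots,n$ in turn. If $i$ is not a top node, they are independent and uniform.

If $i$ is a top node, we group the indices into $m^{k-1}$ *rows* according to $\mathbf x^a_{\mathbf{pa}(i)}$. Choosing $x_i^a$ places $a$ in one of the $m$ cells of its row. Different rows are treated independently. A row is *regular* if, for every $c$, the number of its indices with $\omega_{a,i}=c$ is within $m^{2/3}$ of $\lambda_cm$. In an irregular row the values are independent and uniform.

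For a regular row we prescribe a multiset of $m$ contents. It starts with $\lfloor(m-m^{3/4})\sigma(\nu)\rfloor$ copies of each $\nu$. For large $m$ the row has enough indices of every colour for this, and $(t+o(1))m^{3/4}$ indices are left over. We distribute their colours among the remaining cells, of which there are at least $m^{3/4}$, with at most $t+1\le L$ in each. The values in the row are then uniform, conditioned on producing this multiset of contents.

By (3) and the continuity of $J$, the conditioning event has probability $e^{-mJ(\sigma)+o(m)}$. There are $K/m$ rows in total and $J(\sigma)\ge0$. Hence every sample has probability at most

$$M^{-K}e^{KJ(\sigma)+o(K)}.\tag{4}$$

*Most rows are regular.* Let $a\ne a'$, and condition on all coordinates before $i$. Then $x_i^a$ and $x_i^{a'}$ are independent and uniform, unless $i$ is a top node and the two indices are in the same regular row. In that case they agree with probability $O(1/m)$. Indeed, the cell of $a$ holds at most $L$ indices, and the $\Theta(m)$ indices of the row other than $a$ that have the colour of $a'$ are exchangeable.

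It follows that $\mathbf x^a$ and $\mathbf x^{a'}$ agree on a given top family with probability $O(m^{-k})$. Let $A$ be a set of $k-1$ nodes. Successive conditioning shows that the probability that they agree on $A$, while lying in different rows for every top $i\in A$, is at most $m^{-(k-1)}$. If they agree on $A$ and share a row for such an $i$, they agree on $F_i$. Thus

$$P(\mathbf x_A^a=\mathbf x_A^{a'})\le m^{-(k-1)}+O(m^{-k}).$$

Fix a top node $i$ and a colour $c$. Let $Z_\rho$ count the indices with $\omega_{a,i}=c$ in row $\rho$. The total $Z=\sum_\rho Z_\rho=\lambda_cm^k+O(1)$ is not random. Taking $A=\mathbf{pa}(i)$, we obtain

$$E\sum_\rho\left(Z_\rho-\frac Z{m^{k-1}}\right)^2=E\sum_\rho Z_\rho^2-\frac{Z^2}{m^{k-1}}\le Z+O(Z^2m^{-k})=O(m^k).$$

So the expected number of irregular rows is at most $C_0m^{k-4/3}$, for a constant $C_0$. Call an outcome *successful* if it has at most $2C_0m^{k-4/3}=o(K/m)$ irregular rows. This has probability at least $1/2$. By (4), at least $M^Ke^{-KJ(\sigma)-o(K)}$ samples are successful for $\omega$.

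*Successful samples have large matchings.* Call a top cell *good* if its content, in the assigned colours, belongs to the support of $\sigma$. Call it *bad* otherwise. In a successful sample, at least $K\sigma(\nu)-o(K)$ cells have content $\nu$, for each $\nu$. Since $\sum_c\lambda_c=t$, only $o(K)$ of the $tK$ edges end in bad cells.

Give each edge at a good cell the weight that its assigned colour has in Lemma 7, and give the other edges weight zero. This is a fractional matching of total weight at least $(1-\varepsilon)K-o(K)$. The graph is bipartite, so its good cells support a matching at least as large. Good cells have degree at most $L$.

*A sample is successful for few labellings.* An index or a good cell carries the same multiset of assigned colours as some node on the same side of the template. These colours specify its values $\chi_0,\dots,\chi_h$, which we call its assigned values. They satisfy the recursion that defines $\chi_j$ at every such node with no bad neighbour. By induction on $j\le h$, the true value of $\chi_j$ in $\Gamma(\mathcal T)$ equals the assigned value at every node with no bad cell within distance $j$.

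Only $o(K)$ indices are adjacent to bad cells, and indices and good cells have bounded degree. So only $o(K)$ indices are within distance $h+1$ of a bad cell. Hence $\omega$ differs in $o(K)$ places from the sequence of true labels, which is determined by $\mathcal T$. A sample is therefore successful for at most $e^{o(K)}$ labellings.

Summing over $\omega$, we find at least $M^Ke^{K(H(\pi)-J(\sigma))-o(K)}$ distinct successful samples. Point 1 of Lemma 7 completes the proof. ■

### 3.4 From Matchings to Bases

The relation between rank and matchings in locally tree-like graphs is well known (see Bordenave et al., 2011). We prove the form we need by combining signed matrices (Godsil and Gutman, 1981) with the bound on small eigenvalues of Lück (1994).

**Lemma 9** *For all $L\ge2$ and $\varepsilon>0$ there is an integer $g$ with the following property. Suppose that a simple bipartite graph has at most $K$ nodes on each side, degrees at most $L$, no cycle of length at most $2g$, and a matching of size $j$. Then its biadjacency matrix $A$ has real rank at least $j-\varepsilon K$.*

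**Proof** Replace the ones of $A$ by indeterminates. The matching gives a $j\times j$ minor that is a nonzero multilinear polynomial, and such a polynomial is nonzero at some vector of signs. So some signing $B$ of $A$ has rank at least $j$.

The eigenvalues of $AA^\top$ and $BB^\top$ lie in $[0,L^2]$. A closed walk of length at most $2g$ traces a tree, so it uses each edge an even number of times. Hence the first $g$ powers of the two matrices have equal traces.

The product of the nonzero eigenvalues of $BB^\top$ is a positive integer, being a coefficient of its characteristic polynomial up to sign. For $0<\delta<1$, at most $2K\ln L/\ln(1/\delta)$ of them can thus be smaller than $\delta$. Therefore

$$\dim\ker AA^\top\le\operatorname{tr}\left(I-\frac{AA^\top}{L^2}\right)^g=\operatorname{tr}\left(I-\frac{BB^\top}{L^2}\right)^g\le\dim\ker BB^\top+\frac{2K\ln L}{\ln(1/\delta)}+K\left(1-\frac\delta{L^2}\right)^g.$$

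We choose $\delta$ small and then $g$ large. ■

**Theorem 10** *If $k<n$, the number of bases satisfies $b\approx(\gamma_tR)^K$.*

**Proof** By Lemma 5 we need only the lower bound. If $t=1$, a basis picks one point in each top cell, and $b=R^K$.

If $t=2$, the points of $\Omega$ are the edges of a bipartite multigraph on the top cells, and the independent sets are its forests. Its components are complete bipartite graphs with the same number $q\ge m$ of nodes on each side and every edge repeated $\Delta/q$ times. Each of the $K/(2q)$ components has $q^{2q-2}(\Delta/q)^{2q-1}\ge\Delta^{2q-2}$ spanning trees. So $b\ge\Delta^{K-K/q}\approx(2R)^K$.

Let $t\ge3$ and fix a small $\varepsilon>0$. Take $L$ from Lemma 8 and $g$ from Lemma 9. We first show that very few samples have many short cycles.

A cycle of length $2q$ in $\Gamma(\mathcal T)$ is specified by $q\ge2$ distinct indices and $q$ top families, with cyclically consecutive families distinct. In a uniform sample it occurs with probability at most $m^{-k(q-2)}m^{-(k+1)}$, because the last point is prescribed on two different top families. The sum $\mu$ of these probabilities over all specifications with $q\le g$ is $O(K/m)$.

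Cycles on disjoint sets of indices occur independently. So the probability of having $v=\lceil\varepsilon K/g\rceil$ such cycles on disjoint sets of indices is at most $\mu^v/v!\le(e\mu/v)^v$. For every constant $C_1$, this is eventually smaller than $e^{-C_1K}$.

At least half of the samples in Lemma 8 therefore lose all their cycles of length at most $2g$ after we delete at most $\varepsilon K$ indices. We also delete the cells of degree greater than $L$. A matching of size at least $(1-3\varepsilon)K$ remains. By Lemma 9, each of these samples contains an independent set of size $j=\lceil(1-4\varepsilon)K\rceil$. Hence

$$I_j\,j!\binom KjM^{K-j}\ge\tfrac12(M\beta e^{-3\varepsilon})^K.$$

We have $M^j/j!\ge(eR)^je^{-o(K)}$, and Lemma 4 gives $b\ge I_jR^{r-j}/\binom Kj$. Using (2) and $e\beta=\gamma_t$, we conclude that

$$b\ge(\gamma_tR)^K\,e^{-7\varepsilon K-o(K)}\binom Kj^{-2}.$$

Letting $\varepsilon\to0$ after $m\to\infty$ proves the theorem. ■

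## 4. Expressive Power with Many-Valued Predictors

To use Theorem 2 we need flats rather than bases. Anthony (2026, Lemma 1) turns independent sets into flats by a few random deletions, provided that every linear dependence involves many points. In our spaces there are dependences on at most $2^{k+1}$ points. We first show that, outside the exceptional case, short dependences affect only a small part of a typical basis.

### 4.1 From Bases to Sign Patterns

We call an independent set $Q$ a *relation* if there are a point $\mathbf x\notin Q$ and nonzero reals $\alpha_{\mathbf y}$ such that

$$f(\mathbf x)=\sum_{\mathbf y\in Q}\alpha_{\mathbf y}f(\mathbf y)\quad\text{for every }f\in\mathcal P.\tag{5}$$

**Lemma 11** *If $\mathcal G$ is not exceptional, there are at most $K(2n^3q^2Rm^{-1/8})^q$ relations of size $q$.*

**Proof** Apply (5) to the indicator of a cell. We see that no cell contains exactly one point of $Q\cup\{\mathbf x\}$. Hence $Q$ meets at most $(q+1)/2$ of the $i$-cells, for every $i$. Also $q\ge2$, since two different points cannot share all their cells.

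Join two points of $Q$ when they share a top cell. We claim that this graph is connected. Let $Q'$ be a component. By (5), the sum of the coefficients of the points of $Q'$ in a top cell is $1$ if the cell contains $\mathbf x$ and meets $Q'$, and is $0$ otherwise. For any top node $i$, summing over the $i$-cells shows that $\sum_{\mathbf y\in Q'}\alpha_{\mathbf y}$ is $1$ if the $i$-cell of $\mathbf x$ meets $Q'$, and is $0$ otherwise. So $Q'$ meets all the top cells of $\mathbf x$ or none of them. In the second case all the cell sums vanish, contrary to independence. Thus every component meets every top cell of $\mathbf x$, which proves the claim.

If $t=1$, two points in the same top cell are dependent, so there are no relations. Otherwise $\mathcal G$ has at least three maximal families, and we fix three of them.

Order $Q$ so that every point after the first shares a top cell with an earlier one. Call a cell of a point *old* if it contains an earlier point. For each of the three families, at least $(q-1)/2$ points have an old cell of that family. Call a point *special* if it has old cells of at least two of them. If there are $v$ special points, then

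$$(q-1)+2v\ge\tfrac32(q-1),$$

so $v\ge(q-1)/4\ge q/8$.

A special point lies in an old top cell and in an old cell of a different maximal family. These two families together contain at least $k+1$ nodes. Given the earlier points, there are thus at most $(nq)^2\Delta/m$ choices for a special point, and at most $nq\Delta$ for any other point after the first. There are $M=KR$ choices for the first point and at most $2^q$ for the positions of the special points. The bound follows from $\Delta\le nR$. ■

**Lemma 12** *If $k<n$ and $\mathcal G$ is not exceptional, then $|sgn(\mathcal P)|\approx b$.*

**Proof** Every $\mathcal P$-independent set consists of an independent set and at most $\dim\mathcal P-r$ further points. Theorem 2, Lemma 4 and (2) give

$$|sgn(\mathcal P)|\le(M+1)^{\dim\mathcal P-r}(1+1/R)^r\,b\approx b.$$

For the lower bound put $\ell=\lceil\ln^4m\rceil$ and $s=\lceil K/\ln^2m\rceil$. Call a relation *short* if it has at most $\ell$ points. Call a basis *degenerate* if it contains a set $U$ with $|U|\ge s$ that is a disjoint union of short relations. By Lemma 4, for large $m$, the number of bases containing a given such set $U$ is at most

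$$I_{r-|U|}\le b\left(\frac{er}{sR}\right)^{|U|}\le b\,m^{-s/32}\left(\frac{m^{1/16}}R\right)^{|U|}.$$

Summing over $U$ and using Lemma 11, we find that the fraction of degenerate bases is at most

$$m^{-s/32}\prod_{Q\text{ short}}\left(1+\left(\frac{m^{1/16}}R\right)^{|Q|}\right)\le m^{-s/32}\exp\left(K\sum_{q=1}^{\ell}\left(2n^3\ell^2m^{-1/16}\right)^q\right).$$

The argument of the exponential is $o(s)$, so this fraction tends to zero.

Let $B$ be a basis that is not degenerate. Remove from it a maximal collection of disjoint short relations. This removes fewer than $s$ points and leaves a set $B'$ that contains no short relation.

If the functional on $\mathcal P$ of a point $\mathbf x\notin B$ is in the span of those of $B'$, it has a unique expression (5) with $Q=Q_{\mathbf x}\subseteq B'$, and $|Q_{\mathbf x}|>\ell$. Now draw $s$ independent uniform points of $B$. They all miss a given $Q_{\mathbf x}$ with probability at most $e^{-s\ell/r}\le e^{-\ln^2m}<1/M$. So some choice meets every $Q_{\mathbf x}$, and we remove these points from $B'$.

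The remaining set is a $\mathcal P$-flat. Its span contains no removed point, by independence, and no point outside $B$, by the uniqueness of the expressions. It is obtained from $B$ by removing at most $2s$ points, so it arises from at most $(M+1)^{2s}\approx1$ bases. Theorem 2 gives $|sgn(\mathcal P)|\ge b\,e^{-o(K)}$. ■

### 4.2 The Number of Decision Functions

With V-structures, a polynomial of $\mathcal P$ need not sign-represent the decision function of a classifier. One spare value of each predictor removes this obstruction. We write $S_m$ for $|sgn(\mathcal P)|$ when the predictors have $m$ values.

**Lemma 13** *For every directed acyclic graph $\mathcal G$ and $m\ge2$ we have $S_{m-1}\le N_m(\mathcal G)\le S_m$.*

**Proof** The function $\ln(P(\mathbf x,+1)/P(\mathbf x,-1))$ belongs to $\mathcal P$ (Varando et al., 2015, Lemma 9). This gives the upper bound.

Conversely, let $f=\sum_if_i(\mathbf x_{F_i})$ be a function on $[m-1]^n$. Take a uniform prior and a small $\eta>0$. Whenever all the values in $\mathbf x_{F_i}$ are less than $m$, set

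$$P(x_i\mid-1,\mathbf x_{\mathbf{pa}(i)})=\eta,\qquad P(x_i\mid+1,\mathbf x_{\mathbf{pa}(i)})=\eta\,e^{f_i(\mathbf x_{F_i})}.$$

Give the remaining mass to $x_i=m$, and use uniform distributions when some parent has value $m$. The log-odds of this classifier equal $f$ on $[m-1]^n$. So every sign pattern counted by $S_{m-1}$ is the restriction of a decision function. ■

**Theorem 14** *Let $\mathcal G$ be a fixed directed acyclic graph on $n$ predictors, none of which has all the others as parents. If every predictor takes $m$ values, then, as $m\to\infty$,*

$$N_m(\mathcal G)=\left(\gamma(\mathcal G)\,\frac Md\right)^de^{o(d)}=\left(\frac{\gamma(\mathcal G)}t\,m^{n-k}\right)^{tm^k}e^{o(m^k)}.$$

**Proof** We first show that $S_m\approx(\gamma(\mathcal G)R)^K$. If $\mathcal G$ is not exceptional, this follows from Theorem 10 and Lemma 12.

If $\mathcal G$ is exceptional, its two top families $F$ and $F'$ cover all the nodes, and $\mathcal P$ consists of the functions $f(\mathbf x_F)+f'(\mathbf x_{F'})$. For each of the $K/(2\Delta)$ values of $\mathbf x_{F\cap F'}$, we can choose separately any $\Delta\times\Delta$ sign matrix of the form $sgn(\alpha_i+\alpha'_j)$. These are the matrices whose rows have nested sets of positive entries, that is, the lonesum matrices. Their number is $(\Delta!)^2(\ln2)^{-2\Delta}e^{O(\ln\Delta)}$ (Brewbaker, 2008; Khera et al., 2021). Hence $S_m\approx(\Delta/(e\ln2))^K$, and $\Delta=2R$.

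Replacing $m$ by $m-1$ changes $K\ln(\gamma(\mathcal G)R)$ by $O(m^{k-1}\ln m)=o(K)$. So Lemma 13 gives $N_m(\mathcal G)\approx(\gamma(\mathcal G)R)^K$, which is the second formula. The first follows from (2). ■

Since $d/M\to0$, Stirling's formula gives $C(M,d)\approx(eM/d)^d$. We can thus measure the loss caused by the failure of general position.

**Corollary 15** *Under the assumptions of Theorem 14,*

$$\lim_{m\to\infty}\left(\frac{N_m(\mathcal G)}{C(M,d)}\right)^{1/d}=\frac{\gamma(\mathcal G)}e<1.$$

By Example 1, the theorem takes the following form for the usual structures.

**Corollary 16** *Let $n$ be fixed, let every predictor take $m$ values, and let $m\to\infty$.*

1. *For $n\ge3$, naive Bayes induces $(\gamma_nm^{n-1}/n)^{nm}e^{o(m)}$ decision functions. For $n=3$ this is $(0.841\ldots\,m^2)^{3m}e^{o(m)}$.*
2. *For $n\ge4$, a TAN classifier on any fixed spanning tree induces $(\gamma_{n-1}m^{n-2}/(n-1))^{(n-1)m^2}e^{o(m^2)}$ decision functions. This includes the superparent structure.*

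The shape of a spanning tree is therefore irrelevant at this precision. Other structures with the same $M$ and $d$ can differ exponentially.

**Example 2** *Take four predictors. Let $\mathcal G_1$ have the arcs $X_1\to X_2$ and $X_3\to X_4$, and let $\mathcal G_2$ have the arcs $X_1\to X_2\to X_3$. Neither graph has a V-structure. Both have $M=m^4$ and $d=2m^2-1$, so (1) gives them the same bounds. But $\mathcal G_1$ is exceptional, while $\mathcal G_2$ has the third maximal family $\{4\}$. Hence*

$$\frac{N_m(\mathcal G_2)}{N_m(\mathcal G_1)}=(e\ln2)^{d+o(d)}=(1.884\ldots)^{d+o(d)}.$$

**Remark 17** *If some predictor has all the others as parents, then $\mathcal P$ contains every function on $\Omega$. Lemma 13 then gives $N_m(\mathcal G)=2^{M-o(M)}$, which settles the case left out of Theorem 14.*

## 5. Conclusions

We have counted the decision functions of a BAN classifier up to a factor $e^{o(d)}$, for a fixed predictor sub-graph and a common cardinality that tends to infinity. Unless one family contains every predictor, the general-position bound is too large by an exponential factor, and we have found its rate. Outside the exceptional class, this rate depends only on how many predictors have the largest number of parents. The constraints imposed by V-structures do not affect it.

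Our proof gives no explicit bound on the term $o(d)$, because Lemma 6 does not locate the orders $u$ that it provides. It would be interesting to find the size of this term. It also remains to determine the constant for unequal cardinalities, and to describe the transition to the binary case when $n$ and $m$ vary together.
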